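\documentclass[conference,letterpaper,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\JJ}{\mathcal{J}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{defn}{Definition}

\begin{document}

\title{A Short Analysis of the Shift and Progressive Sample Algorithm for Signals with Random Support}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pochimireddy, Siripuram and Osgood proposed the shift and progressive sample algorithm for computing the Discrete Fourier Transform (DFT) of a length-$N$ signal whose frequency support is known. We give a short proof of their main theorem. Let $N$ be a power of $2$, and let each frequency lie in the support independently with probability $k/N$, where $k\to\infty$ and $k=O(N^\alpha)$ for some $0<\alpha<1$. If the number of shifts per stage is a constant $\eta\ge\max\{3,2\alpha/(1-\alpha)\}$, the algorithm succeeds with probability $1-o(1)$. In expectation it uses $O(k\log k)$ operations, and its linear systems have average size $O(1)$. The proof also closes a gap in the original invertibility argument. An example shows that $\eta$ must grow with $\alpha$ at this rate, up to a constant factor.
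\end{abstract}

\section{Introduction}
This paper concerns the cost of computing a DFT when the locations of its nonzero entries are given. Throughout, $N$ is a power of $2$, logarithms are to base $2$, and the DFT of $f:\Z_N\to\CC$ is
\[
\F f(j)=\sum_{s\in\Z_N}f(s)e^{-2\pi i js/N},\qquad j\in\Z_N .
\]
\begin{quote}
(Known support problem) We are given a set $\JJ\subseteq\Z_N$ and may read samples of a signal $f$ whose DFT vanishes outside $\JJ$. Find $\F f(j)$ for all $j\in\JJ$.
\end{quote}
If $|\JJ|=k$, then $k$ consecutive samples determine the answer through a $k\times k$ Vandermonde system. Such systems can be very badly conditioned \cite{Pan}. Pochimireddy, Siripuram and Osgood \cite{PSO} therefore proposed an algorithm, \emph{shift and progressive sample}, that combines FFTs with many small systems. Their main theorem says that for a random support of expected size $k=O(N^\alpha)$, $\alpha<1$, it succeeds with high probability, with average cost $O(k\log k)$ and average system size $O(1)$.

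We give a shorter proof for the same algorithm and every $\alpha<1$. The algorithm has one constant parameter, which we choose according to $\alpha$; we show that this dependence cannot be avoided. The proof has three steps.
\begin{enumerate}
\item A count of subtrees shows that the size of each system has an exponential tail. This gives both termination and the complexity bounds.
\item A greedy rule identifies the dominant terms of each determinant. Together with the Schwartz--Zippel lemma, this already settles $\alpha<1/2$.
\item Cubing preserves the zeros of a determinant among the $N$th roots of unity. Together with B\'ezout's inequality, this settles every $\alpha<1$.
\end{enumerate}

Section \ref{sec:setup} summarizes the result and Section \ref{sec:related} compares it with earlier work. Sections \ref{sec:trees} and \ref{sec:algorithm} describe the algorithm. The analysis is in Section \ref{sec:analysis}, the theorem is in Section \ref{sec:final}, and the standard facts we use are listed in Section \ref{sec:tools}.

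\section{Problem setup and result summary}
\label{sec:setup}
We use the terminology of \cite{PSO}. An \emph{SoE-SDFT algorithm} solves the known support problem using FFTs and solvers for systems of equations as its building blocks. We write $\JJ\sim\Z_N^{\downarrow k}$ when the elements of $\Z_N$ belong to $\JJ$ independently with probability $p=k/N$. Here $2\le k\le N$.

\begin{defn}
An SoE-SDFT algorithm is an $(R,C)$ algorithm for $\JJ\sim\Z_N^{\downarrow k}$ if, in expectation over $\JJ$, it performs $O(C)$ arithmetic operations and the average size of its systems is $O(R)$.
\end{defn}

Roots of unity are treated as available constants. As in \cite{PSO}, system size stands in for numerical stability, and no claim is made about condition numbers.

Theorem 1 of \cite{PSO} states that for $k=O(N^\alpha)$, shift and progressive sample is a $(1,k\log k)$ algorithm with success probability $1-o(1)$. The limit is taken as $k\to\infty$, and the number $\eta$ of shifts per stage is an unspecified constant. We prove this statement for every constant
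\[
\eta\ \ge\ \max\{3,\ 2\alpha/(1-\alpha)\}
\]
(Theorem \ref{thm:main}). The statement would be false if one $\eta$ had to serve for all $\alpha$: for $k=\lceil N^\alpha\rceil$ and $4\eta\le\alpha/(1-\alpha)$, the algorithm fails with probability $1-o(1)$ (Proposition \ref{prop:necessary}).

\section{Related work}
\label{sec:related}
The algorithm, its merging trees and its merging polynomials are from \cite{PSO}, which builds on the congruence trees and the shift and sample method of \cite{PSO23}. We know of no other proof of the theorem. Our Lemma \ref{lem:count} replaces the node estimates, Chernoff bound and moment recursions of \cite[Lemmas 1--3]{PSO}. Our Lemma \ref{lem:greedy} replaces the tree splitting induction of \cite[Lemmas 4--6, Corollary 2]{PSO}.

The invertibility argument of \cite{PSO} needs repair in two places. Lemma 7 there applies the Schwartz--Zippel lemma with the size of the whole grid in the denominator, where only the length of a side is allowed. The proof of the theorem then passes from one matrix to all of them by arguing that a singular block reappears at its ancestors, but a resolved node passes no equations to its parent. The usual Schwartz--Zippel lemma and a union bound give $O(k^2/N)$ for the probability of a singular system, which suffices only for $\alpha<1/2$. Lemmas \ref{lem:point} and \ref{lem:zeros} supply the remaining range.

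Two of our methods are borrowed. First, the movement of unknowns towards the root is a parking process on a tree. Bounding its clusters by counting subtrees is a Peierls-type argument, used for parking by Goldschmidt and Przykucki \cite[Sec.~3]{GP}. Second, intersecting a variety with a Galois conjugate under a power map is a classical way to count points whose coordinates are roots of unity \cite{Lang,BS,AS}. The iterated B\'ezout argument in Lemma \ref{lem:zeros} is of the kind used by Hrushovski \cite{Hru} and applied to tori in \cite{dP}. The part specific to our problem is that the iteration cannot stall in codimension at most $\eta/2$ (Lemmas \ref{lem:greedy} and \ref{lem:point}). We use no theorem from any of these papers.

\section{Congruence trees}
\label{sec:trees}
Put $r=\lceil\log k\rceil$, $n=N/2^r$ and $\zeta=e^{-2\pi i/N}$, so that $1/2<np\le1$. For $0\le h\le r$, a \emph{node of height $h$} is a residue class modulo $2^{r-h}$ in $\Z_N$. Under inclusion, the nodes form a complete binary tree with root $\Z_N$ and fewer than $4k$ nodes. A \emph{leaf} is a node of height $0$; it has $n$ elements.

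Let $L=2^{r-h}$. By Fourier inversion, the $L$-point DFT of the shifted and downsampled signal $s\mapsto f(sN/L-t)$ lists, up to the factor $L/N$, the sums
\begin{equation}
\label{eq:alias}
\sum_{j\in\JJ\cap v}\F f(j)\,\zeta^{jt},\qquad v\text{ a node of height }h .
\end{equation}
Thus one FFT gives one linear equation at every node of height $h$.

\section{Shift and progressive sample}
\label{sec:algorithm}
Fix a positive integer $\eta$. The algorithm of \cite{PSO} runs in stages $h=0,1,\dots,r$. Stage $h$ computes \eqref{eq:alias} for the $\eta$ shifts $\eta h\le t<\eta(h+1)$, and treats each node $v$ of height $h$ as follows.
\begin{enumerate}
\item If $v$ is a leaf, its unknowns are the coefficients indexed by $\JJ\cap v$. Otherwise $v$ inherits the unknowns and the equations of its unresolved children.
\item The $\eta$ new equations at $v$ are appended in order of increasing $t$, after the terms already computed have been subtracted.
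\item If there are now fewer equations than unknowns, $v$ is \emph{unresolved}. Otherwise $v$ is \emph{resolved}: surplus equations are dropped from the end, and the remaining square system, if nonempty, is solved.
\end{enumerate}
The run \emph{succeeds} if the root is resolved and all the square systems are invertible. In that case it has found every coefficient. Success depends on $\JJ$ but not on $f$. When bounding costs we charge for all stages, even if a singular system has been met.

\section{Analysis}
\label{sec:analysis}
In this section $\eta\ge3$, and implied constants depend only on $\eta$. We bound the probability of an unresolved root, then the probability of a singular system, and then the cost.

\subsection{Correctness - part 1}
Let $w(v)$ be the number of unknowns at $v$. The \emph{merging tree} $T(v)$ consists of $v$ and the merging trees of its unresolved children. Each of its $|T(v)|$ nodes supplies $\eta$ equations, so $v$ is unresolved exactly when $w(v)>\eta|T(v)|$. Summing this inequality over the unresolved children of a node $v$ of height $h$ gives
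\begin{equation}
\label{eq:heavy}
w(v)>\eta\,(|T(v)|-1)\ge\eta h\qquad\text{whenever }w(v)>0 .
\end{equation}
For a leaf, \eqref{eq:heavy} is trivial.

\begin{defn}
A \emph{pattern} of size $w\ge1$ at $v$ is a subtree $T$ rooted at $v$ with $\eta(|T|-1)<w$, together with a sequence $\ell_1,\dots,\ell_w$ of leaves belonging to $T$, repetitions allowed. A \emph{filling} of the pattern is a tuple $(j_1,\dots,j_w)$ of distinct elements with $j_a\in\ell_a$.
\end{defn}

Suppose $w(v)=w$. By \eqref{eq:heavy}, each of the $w!$ orderings of the unknown frequencies at $v$ is a filling of a pattern with tree $T(v)$.

\begin{lemma}
\label{lem:count}
There are $O\big((3/4)^w\,w!\big)$ patterns of size $w$ at any node $v$. Consequently $\Pr(w(v)=w)=O\big((3/4)^w\big)$.
\end{lemma}
\begin{IEEEproof}
A subtree rooted at $v$ is specified by saying, for each of its nodes in turn, which children it contains. So there are at most $4^m$ subtrees with $m$ nodes, and $O(4^{w/\eta})$ with $m<w/\eta+1$. Each of these has at most $(m+1)/2<w/(2\eta)+1$ leaves. The number of sequences of $w$ leaves is therefore at most
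\[
\Big(\frac{w}{2\eta}+1\Big)^w\le e^{2\eta}\Big(\frac{w}{2\eta}\Big)^w\le e^{2\eta}\Big(\frac{e}{2\eta}\Big)^w w! .
\]
Since $4^{1/\eta}e/(2\eta)<3/4$ for $\eta\ge3$, the first claim follows.

A pattern has at most $n^w$ fillings, and each lies in $\JJ$ with probability $p^w\le n^{-w}$. So the expected number of pairs consisting of a pattern and a filling in $\JJ$ is at most the number of patterns. If $w(v)=w$, there are at least $w!$ such pairs. Markov's inequality gives the second claim.
\end{IEEEproof}

\begin{corollary}
\label{cor:root}
The root is unresolved with probability $O(k^{-\eta/3})$.
\end{corollary}
\begin{IEEEproof}
An unresolved root has more than $\eta r$ unknowns by \eqref{eq:heavy}. This has probability $O((3/4)^{\eta r})$, and $(3/4)^3<1/2$.
\end{IEEEproof}

\subsection{Correctness - part 2}
Call a pattern \emph{complete} if it arises, for some $\JJ$, by ordering the unknowns of a resolved node. Fix a complete pattern of size $w$. In its square matrix, replace $\zeta^{j_a}$ by a variable $y_a$. The result depends only on the pattern. Its rows are pairs $(u,t)$, where $u\in T$ has height $\lfloor t/\eta\rfloor$. We say that column $a$ \emph{lies in} $u$ if $\ell_a\subseteq u$. Row $(u,t)$ has entry $y_a^t$ in the columns that lie in $u$, and $0$ elsewhere. The matrix has two properties.
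\begin{itemize}
\item[(A)] If distinct rows $(u,t)$ and $(u',t')$ with $t\le t'$ are both nonzero in some column, then $t<t'$ and $u\subseteq u'$.
\item[(B)] For each $u\in T$, at least as many columns lie in $u$ as there are rows $(u',t')$ with $u'\subseteq u$.
\end{itemize}
Property (A) holds because intersecting nodes are nested. Property (B) holds at the root of $T$ because the matrix is square, and at the other nodes because they are unresolved.

The determinant $D\in\Z[y_1,\dots,y_w]$ is the \emph{merging polynomial}. The exponents in each column are consecutive and start at $0$, so they are less than $w$ and $\deg D\le w^2$. We write $y^g=(y_1^g,\dots,y_w^g)$ and $\CC^*=\CC\setminus\{0\}$.

\begin{defn}
A point $y\in(\CC^*)^w$ is \emph{separated} if every tie $|y_a|=|y_b|$ with $a\ne b$ satisfies the following:
\begin{itemize}
\item[(i)] $y_a/y_b$ is an $N$th root of unity other than $1$;
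\item[(ii)] at most $\eta$ coordinates of $y$ have modulus at most $|y_a|$.
\end{itemize}
\end{defn}

\begin{lemma}
\label{lem:greedy}
If $y$ is separated, then $D(y^g)\neq0$ for all sufficiently large integers $g\equiv1\pmod N$. In particular, $D$ is not the zero polynomial.
\end{lemma}
\begin{IEEEproof}
The nonzero terms of the determinant are obtained by visiting the rows in order of increasing $t$ and letting each row $(u,t)$ take a free column lying in $u$. By (A) and (B), one is always available. Call a term \emph{greedy} if every row takes an available column $a$ with $|y_a|$ least.

Every term of largest modulus is greedy. Indeed, suppose $(u,t)$ takes $a$ although $b$ is available and $|y_b|<|y_a|$. Then $b$ goes to a later row $(u',t')$, and $t'>t$ and $u'\supseteq u$ by (A). Exchanging $a$ and $b$ multiplies the modulus by $|y_a/y_b|^{t'-t}>1$.

The greedy rule has a choice only at ties. By (ii), tied columns are taken by the rows of their own leaves. So the greedy terms differ exactly by permuting each group of tied columns within a leaf over a run of consecutive exponents. They all have the same modulus $\Lambda>0$, and the signed sum over each group is a monomial times a Vandermonde determinant. The sum of the greedy terms therefore has modulus $\kappa\Lambda$, where
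\[
\kappa=\prod_{a<b:\ \ell_a=\ell_b,\ |y_a|=|y_b|}|1-y_a/y_b| .
\]
By (i), $\kappa>0$. Also by (i), replacing $y$ by $y^g$ for a positive $g\equiv1\pmod N$ does not change $\kappa$, and it preserves the order of the moduli. All other terms are then $o(\Lambda^g)$ as $g\to\infty$, so $|D(y^g)|=(\kappa+o(1))\Lambda^g$.

For the last claim, take any $y\in(\CC^*)^w$ with distinct moduli.
\end{IEEEproof}

The Schwartz--Zippel lemma now shows that at most $w^2n^{w-1}$ fillings give a singular matrix. For $\alpha<1/2$ this is enough, and one can go directly to Corollary \ref{cor:singular} with $d=1$. The next two lemmas save further powers of $n$. Let $G\subseteq\CC^w$ be the set of points whose coordinates are distinct $N$th roots of unity. Facts 1--5 are stated in Section \ref{sec:tools}.

\begin{lemma}
\label{lem:point}
An irreducible variety $X\subseteq\CC^w$ of codimension $c\le\eta/2$ that meets $G$ contains a separated point.
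\end{lemma}
\begin{IEEEproof}
Fix $x\in X\cap G$. Write $a\sim b$ if $y_a/x_a=y_b/x_b$ for all $y\in X$. These equations define a linear space containing $X$, so there are at least $w-c$ equivalence classes. Hence at most $c$ classes have more than one element. Let $S$ be the union of those classes.

Impose $y_a=x_a$ for one index $a$ in each of those classes. This forces $y_a=x_a$ for all $a\in S$. By Fact 2, the resulting subvariety of $X$ has a component through $x$ of dimension at least $w-2c\ge w-\eta$. By Fact 4, this component contains a point $z\in(\CC^*)^w$ with at least $w-\eta$ coordinates of modulus greater than $1$. Since $|z_a|=1$ for $a\in S$, every $y$ close to $z$ satisfies (ii) for all $a\in S$.

If $a\not\sim b$, then $y_a/y_b$ is not constant on $X$, so the closed set $\{|y_a|=|y_b|\}$ is nowhere dense in $X$ by Fact 5. Choose $y\in X$ close to $z$ and outside these finitely many sets. Every tie in $y$ then has $a\sim b$. Thus $a\in S$, which gives (ii), and $y_a/y_b=x_a/x_b$, which gives (i).
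\end{IEEEproof}

\begin{lemma}
\label{lem:zeros}
Let $d=\lfloor\eta/2\rfloor+1$. At most $(3w^2)^{2^{d-1}}n^{w-d}$ fillings of a complete pattern of size $w$ give a singular matrix.
\end{lemma}
\begin{IEEEproof}
Such a filling gives a point $(\zeta^{j_1},\dots,\zeta^{j_w})$ of $Z=G\cap\{D=0\}$, and these points lie in a grid with $n$ points on each side. We show, for $c=1,\dots,d$, that $Z$ is covered by irreducible varieties of codimension $c$ in $\CC^w$, all contained in $\{D=0\}$, whose total degree $\delta_c$ satisfies
\[
3\delta_c\le(3w^2)^{2^{c-1}} .
\]
The case $c=d$ and Fact 3 then prove the lemma. For $c=1$, take the components of $\{D=0\}$.

Since $3$ is coprime to $N$, the field $\mathbb{Q}(\zeta)$ has an automorphism with $\zeta\mapsto\zeta^3$. Extend it to an automorphism $\sigma$ of $\CC$, and put $\phi(y)=\sigma^{-1}(y^3)$, coordinatewise. The map $\phi$ fixes every point of $G$.

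Let $c<d$, discard the varieties of the cover that miss $Z$, and let $X$ be one that remains. We claim that $\phi(X)\not\subseteq X$. Otherwise, since $D$ has integer coefficients,
\[
D(y^{3^s})=\sigma^s\big(D(\phi^s(y))\big)=0\qquad\text{for all }y\in X\text{ and }s\ge0 .
\]
But $X$ contains a separated point by Lemma \ref{lem:point}, and $3^s\equiv1\pmod N$ for infinitely many $s$. This contradicts Lemma \ref{lem:greedy}.

By Fact 1, some polynomial $P$ of degree at most $\deg X$ vanishes on $X$ but not on all of $\phi(X)$. Let $P^\sigma$ be obtained by applying $\sigma$ to its coefficients. The polynomial
\[
Q(y)=P^\sigma(y^3)=\sigma\big(P(\phi(y))\big)
\]
has degree at most $3\deg X$. It vanishes on $X\cap Z$ but not on all of $X$. Replace each $X$ by the components of the corresponding set $X\cap\{Q=0\}$. By Fact 2 this gives a cover of codimension $c+1$ with $\delta_{c+1}\le3\delta_c^2$, as required.
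\end{IEEEproof}

\begin{corollary}
\label{cor:singular}
The probability that some square system is singular is $O\big(k\,(k/N)^d\big)$.
\end{corollary}
\begin{IEEEproof}
Repeat the Markov bound of Lemma \ref{lem:count}, counting only singular fillings of complete patterns. A given node has a singular square system with probability at most
\[
\sum_{w\ge1}O\big((3/4)^w\,w!\big)\cdot(3w^2)^{2^{d-1}}n^{w-d}\cdot\frac{p^w}{w!}=O(n^{-d}).
\]
There are fewer than $4k$ nodes, and $n>N/(2k)$.
\end{IEEEproof}

\subsection{Complexity}
\begin{lemma}
\label{lem:cost}
The expected number of arithmetic operations is $O(k\log k)$, and the expected average size of the nonempty square systems is $O(1)$. Also, for each leaf, the square system containing its unknowns has expected size $O(1)$. (A size or an average is taken to be $0$ if there is no such system.)
\end{lemma}
\begin{IEEEproof}
The FFTs cost $O(\sum_h r2^{r-h})=O(k\log k)$. Each computed coefficient is subtracted from $\eta$ equations per stage. This costs $O(r|\JJ|)$, which has mean $O(k\log k)$. Gaussian elimination at $v$ costs $O(w(v)^3)$. By Lemma \ref{lem:count}, $E\,w(v)^3=O(1)$, so all the systems together have expected cost $O(k)$.

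Let there be $K$ nonempty square systems, of total size $W$. If the root is resolved, then $W=|\JJ|$. So $\Pr(W<k/2)=O(1/k)$ by Corollary \ref{cor:root} and Chebyshev's inequality. When $K\ge1$, the average $W/K$ is at most $W$, and by Cauchy--Schwarz it is also at most $\sum_v w(v)^2/W$. The expected average is therefore at most
\[
\frac k2\Pr(W<k/2)+\frac2k\sum_vE\,w(v)^2=O(1).
\]

Finally, the system containing the unknowns of a given leaf is located on the path from that leaf to the root. By \eqref{eq:heavy} and Lemma \ref{lem:count}, its expected size is $O\big(\sum_{h\ge0}\sum_{w>\eta h}w(3/4)^w\big)=O(1)$.
\end{IEEEproof}

\section{Final result}
\label{sec:final}
\begin{theorem}
\label{thm:main}
Fix an integer $\eta\ge3$ and let $d=\lfloor\eta/2\rfloor+1$. Let $N$ be a power of $2$, $2\le k\le N$ and $\JJ\sim\Z_N^{\downarrow k}$. Then shift and progressive sample, with $\eta$ shifts per stage, is a $(1,k\log k)$ SoE-SDFT algorithm with failure probability
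\[
O\big(k^{-\eta/3}+k\,(k/N)^d\big).
\]
In particular, suppose $k\to\infty$ and $k=O(N^\alpha)$ with $0<\alpha<1$. For every constant $\eta\ge\max\{3,2\alpha/(1-\alpha)\}$, the algorithm succeeds with probability $1-o(1)$.
\end{theorem}
\begin{IEEEproof}
Lemma \ref{lem:cost} bounds the cost and the system sizes. Corollaries \ref{cor:root} and \ref{cor:singular} bound the two ways of failing. For the last claim, $d>\eta/2\ge\alpha/(1-\alpha)$, so $k(k/N)^d=O(N^{\alpha-d(1-\alpha)})=o(1)$.
\end{IEEEproof}

The following example is not needed for the theorem. It shows that the condition on $\eta$ has the right order as $\alpha\to1$.

\begin{proposition}
\label{prop:necessary}
Fix $0<\alpha<1$ and a positive integer $\eta$ with $4\eta\le\alpha/(1-\alpha)$. For $k=\lceil N^\alpha\rceil$ and $\JJ\sim\Z_N^{\downarrow k}$, the algorithm meets a singular system with probability $1-o(1)$ as $N\to\infty$.
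\end{proposition}
\begin{IEEEproof}
Let $q$ be the power of $2$ with $\eta<q\le2\eta$. For large $N$, each leaf is a union of $n/q$ cosets of the subgroup of $\Z_N$ of order $q$. Below each node $v$ of height $2$, fix two sibling leaves. Let $E_v$ be the event that $\JJ\cap v=A\cup B$, where $A$ and $B$ are such cosets, one in each of these leaves.

On $E_v$, both leaves are unresolved. Since $2q\le4\eta$, their unknowns are resolved together, at their parent or at $v$. The square system has rows $0\le t<\eta$ on each of $A$ and $B$, and rows $\eta\le t<2q-\eta$ on $A\cup B$. Consider the vector equal to $\zeta^{-j(q-1)}$ for $j\in A$ and to $-\zeta^{-j(q-1)}$ for $j\in B$. The sum of $\zeta^{j(t-q+1)}$ over a coset vanishes unless $t\equiv q-1\pmod q$. The only such shift in the system is $t=q-1\ge\eta$, where $A$ and $B$ contribute $q$ and $-q$ to the same row. So this vector is in the kernel.

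The $2^{r-2}$ events $E_v$ are independent. Each has probability $(n/q)^2p^{2q}(1-p)^{4n-2q}=\Omega(n^{2-2q})$. Their probabilities sum to $\Omega(N^{\alpha-(2q-2)(1-\alpha)})$, which tends to infinity because $2q-2<4\eta$. Hence one of them occurs with probability $1-o(1)$.
\end{IEEEproof}

\section{List of tools/existing results used}
\label{sec:tools}
Only Lemmas \ref{lem:point} and \ref{lem:zeros} use algebraic geometry. Below, $X\subseteq\CC^w$ is an irreducible closed variety of dimension $m$. Its degree is the number of points in which it meets a generic affine subspace of codimension $m$. The statements about dimension, projections and smooth points are textbook material; see \cite{Mum}.

\begin{enumerate}
\item \emph{(Defining equations \cite[Prop.~3]{Heintz})} $X$ is the common zero set of polynomials of degree at most $\deg X$.

\item \emph{(Hypersurface sections and B\'ezout's inequality \cite[Thm.~1]{Heintz})} Suppose a polynomial $Q$ does not vanish identically on $X$. Then every irreducible component of $X\cap\{Q=0\}$ has dimension $m-1$, and the degrees of the components sum to at most $\deg Q\cdot\deg X$.

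\item \emph{(Schwartz--Zippel lemma for varieties)} $X$ contains at most $n^m\deg X$ points of a grid $S_1\times\dots\times S_w$ with all $|S_a|=n$. This follows from Fact 2 by induction on $m$: choose a coordinate $y_a$ that is not constant on $X$, and intersect $X$ with the $n$ hyperplanes $y_a=s$, $s\in S_a$. For hypersurfaces it is the usual Schwartz--Zippel lemma.

\item \emph{(Coordinate projections)} Some $m$ coordinates are algebraically independent on $X$. The projection onto them maps every nonempty Zariski open subset of $X$ to a set containing a nonempty Zariski open subset of $\CC^m$. In particular, the image contains a point whose coordinates all have modulus greater than $1$.

\item \emph{(Open mapping)} A nonconstant rational function on $X$ does not have constant modulus on any nonempty Euclidean open subset of its domain. This is the open mapping theorem, applied to the smooth points of $X$, which form a dense connected complex manifold.
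\end{enumerate}

\begin{thebibliography}{11}

\bibitem{Pan}
V.~Y. Pan, ``How bad are Vandermonde matrices?'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~37, no.~2, pp. 676--694, 2016.

\bibitem{PSO}
C.~R. Pochimireddy, A.~Siripuram, and B.~Osgood, ``Numerical stability of DFT computation for signals with structured support,'' arXiv:2401.16044, 2024.

\bibitem{PSO23}
C.~R. Pochimireddy, A.~Siripuram, and B.~Osgood, ``Fast DFT computation for signals with structured support,'' \emph{IEEE Trans. Inf. Theory}, 2023; arXiv:2211.15299.

\bibitem{GP}
C.~Goldschmidt and M.~Przykucki, ``Parking on a random tree,'' \emph{Combin. Probab. Comput.}, vol.~28, pp. 23--45, 2019.

\bibitem{Lang}
S.~Lang, ``Division points on curves,'' \emph{Ann. Mat. Pura Appl.}, vol.~70, pp. 229--234, 1965.

\bibitem{BS}
F.~Beukers and C.~J. Smyth, ``Cyclotomic points on curves,'' in \emph{Number Theory for the Millennium, I}. A K Peters, 2002, pp. 67--85.

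\bibitem{AS}
I.~Aliev and C.~Smyth, ``Solving algebraic equations in roots of unity,'' arXiv:0704.1747, 2007.

\bibitem{Hru}
E.~Hrushovski, ``The Manin--Mumford conjecture and the model theory of difference fields,'' \emph{Ann. Pure Appl. Logic}, vol.~112, pp. 43--115, 2001.

\bibitem{dP}
T.~de~Piro, ``Bounding the number of maximal torsion cosets on subvarieties of algebraic tori,'' arXiv:1411.6321, 2014.

\bibitem{Mum}
D.~Mumford, \emph{Algebraic Geometry I: Complex Projective Varieties}. Springer, 1976.

\bibitem{Heintz}
J.~Heintz, ``Definability and fast quantifier elimination in algebraically closed fields,'' \emph{Theoret. Comput. Sci.}, vol.~24, pp. 239--277, 1983.

\end{thebibliography}
\end{document}
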